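\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\RB}{R_{\rm B}}
\begin{document}
\sloppy

\title{The Cost of Identical Encoders in\\ Distributed Estimation of Bernoulli Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $d$ independent uniform Bernoulli biases by $m$ processors holding $n$ samples each. All processors use the same privately randomized $b$-bit quantizer and the same blocklength-$T$ code, over a channel whose matrix has positive entries and rank $r\ge2$. With $d$, $b$, $T$ and the channel fixed, we determine the Bayes risk up to logarithmic factors for all $m$ and $n$, and up to constants in wide ranges. Put $D=\min\{2^b,r^T\}-1$. If $D\ge d$, the centralized rate is attainable exactly when $n=O((m/\log m)^{D/d-1})$. If $D<d$, the optimal $L^\alpha$ error has order $m^{-D/2d}+(n\min\{n,\log m\})^{-1/2}$ for every $0<\alpha<1$. The same holds for the absolute loss when $D\ge2$ and $m$ exceeds a fixed power of $n$. The main new tool is a converse for models whose Fisher information is singular along an algebraic field of directions.
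\end{abstract}

\section{Introduction}
In distributed estimation, a remote estimator learns about a parameter only through short, noisy messages from the processors that hold the data. Xu and Raginsky \cite{XR15} bounded the Bayes risk of such systems by strong data processing inequalities, and developed the method further in \cite{XR17}. The multi-processor model of \cite[Sec.~IV]{XR15} gives all $m$ processors the same encoder. This is done there to simplify notation, and the resulting converse decays exponentially in $m$.

We ask how far that converse can be improved in the model as stated. We take the Bernoulli bias problem of \cite[Example~3]{XR15}, with $d$ independent coordinates. The answer depends on the dimension $D$ of the set of output distributions that one encoder can produce. For $D\ge d$ the risk is polynomial in $m$, with a logarithmic factor that no encoder avoids unless the local sample size $n$ is very large. For $D<d$ the parameter is not identifiable, yet the Bayes risk tends to zero as $m,n\to\infty$. It eventually improves only as $1/\sqrt{\log m}$, and it stops improving at order $1/n$. By contrast, a bounded number of distinct encoders attains the centralized rate $(mn)^{-1/2}$ whenever $n$ is polynomial in $m$. A converse that also covers distinct encoders therefore cannot detect these effects in that range.

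Optimal rates for Gaussian means with distinct encoders and noiseless links are due to Cai and Wei \cite{CW}. Kar et al.\ \cite{KCV} optimized identical one-bit quantizers for a scalar parameter. With identical encoders the estimator in effect sees a histogram, as in the noisy permutation channel of Makur \cite{Makur} and Tang and Polyanskiy \cite{TP}. Our simplest lower bound, $m^{-D/2d}$, is essentially their counting argument. For $d=1$, our logarithmic factor is the one that Kleiner and Rimoldi \cite{KR} found for a particular scheme on the Gaussian channel; here it is proved for all encoders. The scale $(n\min\{n,\log m\})^{-1/2}$ also occurs in a different problem, that of learning a population of biases from unquantized samples \cite{TKV,VKVK}.

We first collect the tools, and then treat the cases $D\ge d$ and $D<d$ in turn. The gaps that remain are stated after each theorem.

\section{Main tools}
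Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $\|\cdot\|_2$ is the Euclidean or operator norm. The degree of a polynomial is its largest degree in a single variable. Throughout, $m\ge3$, $\delta=m^{-1/2}$ and $0<\alpha\le1$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, never depend on $m$, $n$, the encoder or the estimator.

\medskip
\noindent{\em A lower bound for singular models.} When the Fisher information is singular, one can move the parameter without changing the law of the data. This alone does not bound the Bayes risk, since the posterior may concentrate on a tiny part of each level set. The following result limits that concentration.

\begin{theorem}\label{th:sing}
Let $W$ be uniform on $[0,1]^d$. Given $W=w$, let $V_1,\dots,V_m$ be i.i.d.\ with law $q(w)$ on a finite set, where $q$ is smooth and all its entries are at least $\kappa>0$. Suppose that a polynomial matrix $A(w)$ of degree at most $L$, $L\ge1$, satisfies
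\[
\operatorname{rank}A(w)<d,\qquad \|\nabla q(w)-A(w)\|_2\le\delta
\]
on $[0,1]^d$. Then, for every estimator $\wh W$ and every $\rho>0$,
\[
\PP(\|W-\wh W\|\le\rho)\le C(d,\kappa)\,L\rho .
\]
\end{theorem}
\begin{IEEEproof}
We integrate by parts as in the van Trees inequality \cite{GL}, but along the directions that carry almost no information. Put
\[
\Pi=\delta^2(\delta^2I+A^{\sf T}A)^{-1}.
\]
Then $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi\ge1$ and $\|A\Pi\|_2\le\delta/2$. Hence $\|\nabla q\,\Pi\|_2\le3\delta/2$. The score $\sigma_j$ of $(V_1,\dots,V_m)$ in the direction of the $j$th column of $\Pi$ therefore satisfies $\E_w\sigma_j^2\le9/(4\kappa)$.

Choose a smooth nondecreasing $\phi$ with $|\phi|\le2\rho$ and $\phi'=1$ on $[-\rho,\rho]$. Let $\Theta_j(w)=\E_w\phi(w_j-\wh W_j)$. Differentiation gives
\begin{align*}
\sum_i\Pi_{ij}\partial_i\Theta_j
&=\Pi_{jj}\E_w\phi'(w_j-\wh W_j)\\
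&\quad+\E_w[\phi(w_j-\wh W_j)\sigma_j].
\end{align*}
Summing over $j$, we obtain
\begin{equation}\label{eq:parts}
\PP_w(\|w-\wh W\|\le\rho)\le\sum_{i,j}\Pi_{ij}\partial_i\Theta_j+\frac{3d\rho}{\sqrt\kappa}.
\end{equation}
As a function of $w_i$, the entry $\Pi_{ij}$ lies in $[-1,1]$ and is a ratio of polynomials of degree at most $2dL$. It has at most $4dL+1$ intervals of monotonicity, so its total variation is at most $8dL+2$. Integration by parts yields
\[
\Big|\int_0^1\Pi_{ij}\partial_i\Theta_j\,dw_i\Big|\le2\rho\,(8dL+4).
\]
Now integrate \eqref{eq:parts} over the cube.
\end{IEEEproof}

\medskip
\noindent{\em Entropy and covering bounds.} The next lemma is standard; part (a) is the Shannon lower bound (cf.\ \cite[Theorem~3]{XR17}). Both parts follow by bounding an entropy by the cross entropy with a law proportional to $\exp(-\|x/s\|^\alpha)$, for a suitable $s>0$.

\begin{lemma}\label{lm:ent}
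(a) If $W$ is uniform on $[\frac14,\frac34]^d$ and $\wh W$ is a function of $V$, then
$(\E\|W-\wh W\|^\alpha)^{1/\alpha}\gtrsim e^{-I(W;V)/d}$.

(b) If $J$ takes values in $\Z^d$, then $H(J)\le\E\|J\|^\alpha+O(1)$.
\end{lemma}

The image of a polynomial map on $\R^d$ is semialgebraic, of dimension at most $d$, and its complexity is bounded in terms of the degree and the dimensions. The covering bound for such sets \cite[Ch.~5]{YC} gives the following.

\begin{lemma}\label{lm:cover}
Let $P:\R^d\to\R^D$ be a polynomial map of degree at most $k$, and let $s\ge1$. The part of $P(\R^d)$ in any ball of radius $s\delta$ can be covered by $C(d,D,k)s^d$ balls of radius $\delta$.
\end{lemma}

\medskip
\noindent{\em Polynomials and Bernoulli samples.} Under $\PP_w$, let $X^n$ be a $d\times n$ array of independent bits whose $j$th row is ${\rm Bern}(w_j)$. We need to know which functions of $w$ are means of bounded statistics (see Appendix~\ref{ap:poly} for the proof).

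\begin{lemma}\label{lm:poly}
Let $F(w)=\E_wf(X^n)$, where $|f|\le1$.

(a) On $[\frac14,\frac34]^d$, the partial derivatives of $F$ of order $k$ are bounded by $C(d,k)n^{k/2}$.

(b) Let $F_L$ be the Chebyshev expansion of $F$ truncated at degree $L$. Then $F_n=F$, and on $[0,1]^d$,
\[
\|\nabla F-\nabla F_L\|\lesssim n^{d+2}e^{-L^2/2n}.
\]

(c) Conversely, each polynomial $P$ of degree at most $M\le n/2$ equals $\E_wg(X^n)$ for some $g$ with
\[
|g|\le e^{4dM^2/n}\max_{[0,1]^d}|P|.
\]
\end{lemma}
A one-variable bound similar to (c), with a polynomial prefactor, is used in \cite{VKVK}. We need the version without a prefactor.

\section{Results for long messages}\label{sec:long}
Consider the following system.
\begin{itemize}
\item The parameter $W$ is uniform on $[0,1]^d$. Given $W$, each of $m$ processors observes an independent copy of $X^n$.
\item Each processor applies the same quantizer $\varphi_1$ to obtain a $b$-bit message, $b\ge1$. The quantizer may use private randomness.
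\item Each processor applies the same channel encoder $\varphi_2$ and sends the codeword over $T\ge1$ uses of its own copy of a discrete memoryless channel $K$. The matrix $K$ has positive entries and rank $r\ge2$.
\item The estimator computes $\wh W=\psi(V)$ from the $m$ received words $V=(V_1,\dots,V_m)$.
\end{itemize}
We fix $d,b,T,K$ and $\alpha$, and define
\begin{align*}
\RB&=\inf_{\varphi_1,\varphi_2,\psi}\big(\E\|W-\wh W\|^\alpha\big)^{1/\alpha},\\
D&=\min\{2^b,r^T\}-1,\\
N&=\sqrt{n\min\{n,\log m\}} .
\end{align*}
The absolute loss of \cite{XR15} corresponds to $\alpha=1$. Our converses include deterministic quantizers, while our schemes use the private randomness.

Given $W=w$, the received words are i.i.d.\ with some law $q(w)$. Its entries are means of statistics with values in $[0,1]$, and they are at least $\kappa$, the smallest entry of $K^{\otimes T}$. Also, $q(w)$ is a mixture of at most $2^b$ fixed rows of a matrix of rank $r^T$. Thus $q$ takes values in a $D$-dimensional affine space. Bounding relative entropy by the $\chi^2$ divergence gives
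\begin{equation}\label{eq:kl}
{\rm KL}(P_{V|w}\,\|\,P_{V|w'})\le\frac m\kappa\|q(w)-q(w')\|_2^2 .
\end{equation}

In the other direction, let $f(X^n)$ take values in $[-C,C]^D$. Choose $D+1$ codewords with linearly independent output laws. Send codeword $y\in\{1,\dots,D\}$ with probability $(1+f_y/C)/(2D)$, and send the remaining codeword otherwise. By linear independence, some bounded function of the received word has mean $G(w)=\E_wf(X^n)$. By Hoeffding's inequality, its average $Z$ over the processors satisfies
\begin{equation}\label{eq:noise}
\PP_w(\|Z-G(w)\|>x\delta)\le2De^{-cx^2},\qquad x>0 .
\end{equation}
We call such a map $G$ {\em realizable}. Appendices~\ref{ap:wind}--\ref{ap:rand} construct three realizable maps, which give the following bounds.

\begin{lemma}\label{lm:ach}
(a) If $D\ge d$, then
\[
\RB\lesssim(mn)^{-1/2}+m^{-D/2d}(\log m)^{(D-d)/2d}.
\]

(b) For every $D$, we have $\RB\lesssim m^{-D/2d}+1/N$ if $\alpha<1$, and
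\[
\RB\lesssim m^{-D/2d}+\frac{\log^2\min\{m,2n\}}{N}\quad\text{if }\alpha=1.
\]

(c) If $D\ge2$ and $m\ge n^{8(d+2)}$, then $\RB\lesssim1/N$.
\end{lemma}

\begin{theorem}\label{th:long}
Let $D\ge d$. For all $m$ and $n$,
\begin{equation}\label{eq:basic}
\RB\gtrsim(mn)^{-1/2}+m^{-D/2d}.
\end{equation}
If $n\ge m^{D/d}\log^3m$, then $\RB\asymp m^{-D/2d}$. If $n\le m^{D/d-\gamma}$ for a fixed $\gamma>0$, then
\begin{equation}\label{eq:long}
\RB\asymp(mn)^{-1/2}+m^{-D/2d}(\log m)^{(D-d)/2d}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Lemma~\ref{lm:ach}(a,b). For the lower bounds, condition on $W\in[\frac14,\frac34]^d$. This multiplies $\E\|W-\wh W\|^\alpha$ by at most $2^d$. Write $\rho^\alpha$ for the conditional value.

Quantize $W$ at scale $(mn)^{-1/2}$. For two parameters in the same cell, the laws of the pooled samples have relative entropy $O(1)$. Hence $I(W;V)\le\frac d2\log(mn)+O(1)$.

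Next identify the affine space containing $q$ isometrically with $\R^D$, and let $B$ be the grid cube of side $\delta$ that contains $q(W)$. By \eqref{eq:kl}, $I(W;V|B)=O(1)$, so
\begin{equation}\label{eq:HB}
I(W;V)\le H(B)+O(1).
\end{equation}
Since $H(B)\le D\log(1/\delta)+O(1)$, Lemma~\ref{lm:ent}(a) gives \eqref{eq:basic}. This argument holds for every $D$.

To obtain the logarithmic factor, we show that $q(W)$ must leave most of these cubes essentially unused. Fix an integer $k\ge2/\gamma$, and put
\[
h=n^{-1/2}\delta^{1/k}\ge m^{-D/2d+\gamma/4}.
\]
We may assume $\rho\le hm^{-\gamma/8}$, since otherwise $\rho\ge m^{-D/2d+\gamma/8}$ and we are done. Let $J\in\Z^d$ index the grid cube of side $h$ that contains $W$. Let $B'$ be the grid cube of side $s\delta$ that contains $q(W)$, where $s=\lceil c\sqrt{\log m}\,\rceil$.

If $w$ and $w'$ give the same $B'$, the relative entropy in \eqref{eq:kl} is at most $Cs^2$. The inequality $\sum\min\{P,Q\}\ge\frac12e^{-{\rm KL}(P\|Q)}$ \cite[Lemma~2.6]{Tsy} and the triangle inequality then give
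\[
\|w-w'\|^\alpha\le2e^{Cs^2}\big(\E_w\|w-\wh W\|^\alpha+\E_{w'}\|w'-\wh W\|^\alpha\big).
\]
Let $(W',J')$ be a conditionally independent copy of $(W,J)$ given $B'$. If $c$ is small enough,
\[
\E\|J-J'\|^\alpha\le1+4e^{Cs^2}(\rho/h)^\alpha=O(1).
\]
By Lemma~\ref{lm:ent}(b),
\[
H(J|B')=H(J|B',J')\le H(J-J')=O(1).
\]

By Lemma~\ref{lm:poly}(a), on each cube of side $h$ the map $q$ is within $O((h\sqrt n)^k)=O(\delta)$ of a Taylor polynomial of degree less than $k$. Given $J$ and $B'$, Lemma~\ref{lm:cover} therefore leaves $O(s^d)$ possible values of $B$. Consequently,
\begin{align*}
H(B)&\le H(B')+H(J|B')+H(B|J,B')\\
&\le D\log\frac1{s\delta}+d\log s+O(1).
\end{align*}
By \eqref{eq:HB} and Lemma~\ref{lm:ent}(a), $\rho\gtrsim\delta^{D/d}s^{(D-d)/d}$.
\end{IEEEproof}

For $D>d$, we do not determine the logarithmic factor between the two ranges of Theorem~\ref{th:long}. This does not affect the threshold for the centralized rate.

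\begin{corollary}\label{co:central}
Let $D\ge d$ and $m\to\infty$. Then $\RB=O((mn)^{-1/2})$ if and only if $n=O((m/\log m)^{D/d-1})$.
\end{corollary}
\begin{IEEEproof}
Sufficiency follows from Lemma~\ref{lm:ach}(a). Conversely, the centralized rate and \eqref{eq:basic} force $n=O(m^{D/d-1})$. So \eqref{eq:long} applies for large $m$, and we compare its two terms.
\end{IEEEproof}

\medskip
\noindent{\bf Example 1: Estimating a bias through a BSC.} Let $K={\rm BSC}(\varepsilon)$ with $0<\varepsilon<\frac12$, so that $D=2^{\min\{b,T\}}-1$. For $d=1$ and $b=1$, the risk has order $m^{-1/2}$ however large $n$ is. For $d=1$ and $b=T=2$, its order is
\[
\begin{cases}
(mn)^{-1/2},& n\le(m/\log m)^2,\\
m^{-3/2}\log m,& (m/\log m)^2\le n\le m^{3-\gamma},\\
m^{-3/2},& n\ge m^3\log^3m .
\end{cases}
\]
For general $d$ and $n\asymp m^\beta$ with $\beta>0$, Corollary~\ref{co:central} and \eqref{eq:basic} show that the centralized rate is attainable exactly when
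\[
\min\{b,T\}>\log_2(1+d+\beta d).
\]
The minimum $b$ and $T$ do not depend on $\varepsilon$.

Suppose instead that the processors form a fixed number $g$ of nearly equal groups, each with its own encoder. Each group supplies $D$ coordinates of $Z$, so Lemma~\ref{lm:ach} holds with $gD$ in place of $D$. Any $g>d(1+\beta)$ then gives the centralized rate, even with $b=T=1$.

\section{Results for short messages}
We now let $D<d$. By the Borsuk--Ulam theorem, $q$ agrees at two antipodal points of the sphere inscribed in the cube. The minimax risk is therefore bounded away from zero for all $m$ and $n$. The Bayes risk behaves differently.

\begin{theorem}\label{th:short}
Let $D<d$. For all $m$ and $n$,
\begin{equation}\label{eq:short}
\RB\gtrsim m^{-D/2d}+\frac1{\sqrt{n\min\{n,\log m\}}}.
\end{equation}
If $\alpha<1$, this bound is tight up to a constant factor for all $m$ and $n$. If $\alpha=1$, it is always tight up to a factor $O(\log^2(2n))$. It is then tight up to a constant factor when $n\ge m^{D/d}\log^3m$, and also when $D\ge2$ and $m\ge n^{8(d+2)}$.
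\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Lemma~\ref{lm:ach}(b,c). The first term of \eqref{eq:short} was obtained in the proof of \eqref{eq:basic}. It dominates the second term when $n\ge m$, so assume $n<m$.

Apply Lemma~\ref{lm:poly}(b) to each entry of $q$, with
\[
L=\min\big\{n,\lceil C\sqrt{n\log m}\,\rceil\big\}\lesssim N .
\]
If $C$ is large enough, $\|\nabla q-\nabla q_L\|_2\le\delta$. Truncation is linear and preserves constants, so $q_L$ takes values in the same $D$-dimensional affine space as $q$. Hence $A=\nabla q_L$ has rank at most $D<d$. By Theorem~\ref{th:sing}, every estimator has error at least $c/N$ with probability at least $\frac12$.
\end{IEEEproof}

For $\alpha=1$, we leave the logarithmic factor open outside the two stated ranges. This includes the case $D=1$ with $m$ large.

\medskip
\noindent{\bf Example 2: Four biases and two bits.} Let $d=4$, $b=T=2$ and $\alpha=1$, with the channel of Example~1. Here $D=3$. For $m\ge n^{48}$,
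\[
\RB\asymp\max\Big\{\frac1{\sqrt{n\log m}},\frac1n\Big\}.
\]
To improve on a single processor with unquantized samples by a large factor $s$, one needs $e^{\Omega(s^2)}$ processors. With $b=T=3$ we have $D=7$, and Theorem~\ref{th:long} gives $\RB\asymp(mn)^{-1/2}$ in the same range.

\appendices
\section{Proof of Lemma~\ref{lm:poly}}\label{ap:poly}
Put $w_j=\sin^2(\theta_j/2)$. For complex $\theta_j$ we have $|w_j|+|1-w_j|=\cosh(\operatorname{Im}\theta_j)$. Therefore
\begin{equation}\label{eq:strip}
|F|\le\prod_j\cosh^n(\operatorname{Im}\theta_j)\le e^{n\|\operatorname{Im}\theta\|_2^2/2}.
\end{equation}
In particular, $F$ is bounded on complex polydiscs of radius $c/\sqrt n$ centered in $[\frac14,\frac34]^d$. Cauchy's estimates give (a).

The Fourier coefficient of $F$ in $\theta$ with index $k\in\Z^d$ vanishes if $\|k\|>n$. Shifting the contour by $-ik/n$ and using \eqref{eq:strip} bounds it by $e^{-\|k\|_2^2/2n}$. This Fourier series is the Chebyshev expansion in $w$. It has $O(n^d)$ terms, and $\cos(k_j\theta_j)$ has $w_j$-derivative at most $2n^2$ in absolute value. This proves (b).

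For (c), first let $d=1$. For a polynomial $u$, let $g(X^n)$ be the posterior mean of $u(W)$ under the uniform prior. Then $|g|\le\max|u|$. The map $\mathcal M_n:u\mapsto\E_wg(X^n)$ is the Bernstein--Durrmeyer operator. The shifted Legendre polynomial of degree $k\le n$ is an eigenfunction of $\mathcal M_n$, with eigenvalue
\[
\frac{n!\,(n+1)!}{(n-k)!\,(n+k+1)!}=\prod_{\ell>n}\Big(1-\frac{k(k+1)}{\ell(\ell+1)}\Big);
\]
see \cite{Der,BX}. It is also an eigenfunction of $\mathcal Lu=-(w(1-w)u')'$, with eigenvalue $k(k+1)$. Thus, on polynomials of degree at most $M$,
\[
\mathcal M_n^{-1}=\prod_{\ell>n}\Big(I-\frac{\mathcal L}{\ell(\ell+1)}\Big)^{-1}.
\]
We have $-\mathcal Lu=\partial_\theta^2u+\frac12u'(w)\cos\theta$. The inequalities of Bernstein and Markov give $|\partial_\theta^2u|\le M^2\max|u|$ and $|u'|\le2M^2\max|u|$. So $\mathcal L$ has norm at most $2M^2$ on this space. Since $(1-x)^{-1}\le e^{2x}$ for $0\le x\le\frac12$, the norm of $\mathcal M_n^{-1}$ is at most $e^{4M^2/n}$. Take $u=\mathcal M_n^{-1}P$. For $d>1$, apply the same operators in each variable in turn.

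\section{Proof of Lemma~\ref{lm:ach}(a)}\label{ap:wind}
It suffices to take $\alpha=1$. The map $G(w)=(w,0)$ is realizable and gives $\RB\lesssim\delta$. This settles the case $D=d$.

Let $\nu=D-d\ge1$ and $S\ge1$, and put $\Delta=cS^{-d/\nu}$. We wind the cube around a torus, in the spirit of \cite{VC}. Choose a uniform unit vector $a\in\R^d$ and an independent uniform matrix $U\in[0,1]^{(\nu-1)\times d}$. Call $k\in\Z^d$ {\em bad} if
\[
0<\|k\|\le2S,\quad|a\cdot k|<S\Delta,\quad{\rm dist}(Uk,\Z^{\nu-1})<\Delta .
\]
The expected number of $k$ meeting the first two conditions is $O(S^d\Delta)$. For $d=1$ this is a direct count. For $d\ge2$ it follows from $\PP(|a\cdot k|<S\Delta)\lesssim S\Delta/\|k\|$. The third condition has probability at most $(2\Delta)^{\nu-1}$. If $c$ is small, we can therefore fix $a$ and $U$ with no bad $k$.

Define
\[
\Lambda(w)=(Sw,\;SUw,\;a\cdot w)\in(\R/\Z)^{D-1}\times[-d,d].
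\]
Write $S(w-w')=k+y$ with $k\in\Z^d$ and $\|y\|\le\frac12$. The first $d$ coordinates of $\Lambda(w)$ and $\Lambda(w')$ are at distance $\|y\|$. If $k\ne0$, the other coordinates are at distance at least $\Delta-d\|y\|$. So the distance between $\Lambda(w)$ and $\Lambda(w')$ is $\gtrsim\min\{S\|w-w'\|,\Delta\}$.

Embed $(\R/\Z)^{D-1}\times[-d,d]$ in $\R^D$ as follows. Given $(\theta,u_1)$, define successively
\[
(x_j,u_{j+1})=(C_j+u_j)(\sin2\pi\theta_j,\cos2\pi\theta_j),\quad j<D,
\]
with constants $C_j$ chosen so that $C_j+u_j\ge1$. The map $\Phi(\theta,u_1)=(x_1,\dots,x_{D-1},u_D)$ is bounded and has a Lipschitz inverse.

The composition $\Phi\circ\Lambda$ is entire, and it is bounded by $e^{CS}$ when all $|w_j|\le4$. Truncating its Taylor series at total degree $C'S$, for a large constant $C'$, changes its values and gradient on the cube by $O(e^{-S})$. For $S$ above a constant $S_0$, the truncation $G$ is thus bounded and satisfies
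\[
\|G(w)-G(w')\|\gtrsim\min\{S\|w-w'\|,\Delta\}.
\]
By Lemma~\ref{lm:poly}(c), $G$ is realizable if $S\le\sqrt n/(2C')$.

Let $\wh W$ minimize $\|Z-G(\cdot)\|$. By \eqref{eq:noise}, its risk is $O(\delta/S+e^{-c'm\Delta^2})$. Choose
\[
S=c''\min\big\{\sqrt n,\;(m/\log m)^{\nu/2d}\big\}
\]
with $c''$ so small that $G$ is realizable and $e^{-c'm\Delta^2}\le m^{-D}$. The risk is then $O(\delta/S)$, which is the claim. If this $S$ is below $S_0$, use $G(w)=(w,0)$ instead.

\section{Proof of Lemma~\ref{lm:ach}(b)}\label{ap:hier}
In this appendix and the next, put $w_j=\sin^2(\pi t_j/2)$ with $t\in[0,1]^d$. The prior density of $t$ is bounded, and $w$ is Lipschitz in $t$. So it suffices to estimate $t$. We use the classical Jackson kernels in the following form.

\begin{lemma}\label{lm:smooth}
For $M>0$ and an integer $p\ge1$, there is a Markov kernel $\mathcal S_{M,p}$ on $[0,1]^d$ with two properties. For bounded $g$, the function $\mathcal S_{M,p}g$ is a polynomial in $w$ of degree at most $M$. From any $t$, the kernel moves farther than $10p/M$ with probability at most $de^{-p}$.
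\end{lemma}
\begin{IEEEproof}
Let $L=\lceil M/p\rceil$ and
\[
\chi(y)=\frac{\sin(\pi Ly/2)}{L\sin(\pi y/2)},\qquad|y|\le1 .
\]
Add to each $t_j$ an independent $Y_j$ with density proportional to $\chi^{2p}$, and reflect the result into $[0,1]$. This convolves the even $2$-periodic extension of $g$ with an even trigonometric polynomial of degree $p(L-1)\le M$, which gives the first property. We have $|\chi(y)|\le1/(L|y|)$, and $\chi(y)\ge2/\pi$ for $|y|\le1/L$. Hence $\PP(|Y_j|>10/L)\le10(\pi/20)^{2p}\le e^{-p}$.
\end{IEEEproof}

The construction distributes the digits of $t$ among the $D$ coordinates and inserts guard gaps, an idea used for the Gaussian channel in \cite{TK}. Each digit is then smoothed at its own scale.

Let $J\ge0$ be the largest integer with $2^{DJ}\le\min\{N,m^{D/2d}\}$. The {\em cells of height} $k\in\{0,\dots,J\}$ are the dyadic subcubes of side $h_k=2^{D(k-J)}$. Thus $h_0\asymp m^{-D/2d}+1/N$. Label the $2^{dD}$ children of each cell bijectively by $\{0,\dots,2^d-1\}^D$. For $1\le k\le J$, let $z_k(t)$ be the label of the cell of height $k-1$ containing $t$. Define
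\[
\ell_0=0,\quad s_k=\ell_{k-1}+k,\quad\ell_k=\ell_{k-1}+(2^d-1)s_k .
\]
Since $\ell_k\le2^d(\ell_{k-1}+k)$, we have $\ell_k\lesssim2^{dk}$. To the cell of height $k$ containing $t$, assign the box
\[
\delta\sum_{j>k}s_jz_j(t)+[0,\delta\ell_k]^D .
\]
The boxes of its children lie inside this box and are at least $k\delta$ apart.

Put $\mu=d^{-1}\log_2(1/\delta)$, so that $J\le\mu\asymp\log m$. Set
\begin{gather*}
M_k=\tfrac14\sqrt{n\min\{n,\mu-k+1\}},\qquad p_k=(d+1)k,\\
G=\delta\sum_{k=1}^Js_k\,\mathcal S_{M_k,p_k}z_k .
\end{gather*}
Apply Lemma~\ref{lm:poly}(c) to each term. The resulting statistic has size
\[
\lesssim\sum_{k\le J}2^{-d(\mu-k)}e^{d(\mu-k+1)/4}=O(1),
\]
so $G$ is realizable.

Let $r_k=10p_k/M_k$. Let $k(t)$ be the largest $k\ge1$ such that $t$ is within $r_k$ of the boundary of its cell of height $k-1$, or $0$ if there is none. Smoothing changes the terms of $G(t)$ with $k>k(t)$ by a total of $O(\delta\sum_k2^{dk}e^{-p_k})=O(\delta)$. The remaining terms sum to a point of $[0,\delta\ell_{k(t)}]^D$. Hence $Z$ is within $x\delta$ of the box of $t$ at height $k(t)$, where $x=C+\|Z-G(t)\|/\delta$.

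The estimator descends from the root, always choosing the child whose box is nearest to $Z$, and outputs a point of the final cell. The step from height $k$ is correct whenever $k>\max\{k(t),2x\}$. The error is therefore at most $h_{k(t)}+h_02^{2Dx}$. By \eqref{eq:noise}, $\E2^{2Dx}=O(1)$. Also $\PP(k(t)=k)\lesssim r_k/h_k$ for $k\ge1$. Therefore
\begin{equation}\label{eq:sum}
\RB^\alpha\lesssim h_0^\alpha+\sum_{k=1}^Jh_k^{\alpha-1}\frac k{M_k}.
\end{equation}

Since $\mu-k+1\ge\mu/k$, we have $M_k\gtrsim N/\sqrt k$. For $\alpha<1$, the sum in \eqref{eq:sum} is thus $O(h_0^{\alpha-1}/N)=O(h_0^\alpha)$. For $\alpha=1$, the bound $\sum_{k\le J}(\mu-k+1)^{-1/2}\le2J/\sqrt\mu$ shows that the sum is $O(J^2/N)$. Finally, $J\lesssim\log\min\{m,2n\}$.

\section{Proof of Lemma~\ref{lm:ach}(c)}\label{ap:rand}
Take $\alpha=1$. The logarithmic loss in \eqref{eq:sum} comes from points near the boundaries of large cells. We now describe $t$ twice, with independently shifted grids, and let the estimator detect the better description.

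Choose $J$ with $2^J\le N<2^{J+1}$. For $k\ge0$, put
\begin{gather*}
h_k=2^{k-J},\quad\lambda=2^{d+2},\quad\tau=m^{-1/4},\quad M=N/(6d),\\
p_k=(d+3)(k+1),\qquad r_k=10p_k/M .
\end{gather*}
Then $r_k\lesssim(k+1)h_0$, so $r_k\le c_0h_k$ for a constant $c_0\ge2$.

For each $i\in\{1,2\}$, translate the dyadic grids of sides $h_0,\dots,h_J$ by a common uniform vector in $[0,1]^d$. Give each cell $Q$ that meets the unit cube a uniform label $\xi_Q\in[-1,1]$. All these choices are independent. Let $\xi_{i,k}(t)$ be the label of the cell of height $k$ containing $t$ in grid $i$, and set
\[
G_i=\tau\sum_{k=0}^J\lambda^{k+1}\mathcal S_{M,p_k}\xi_{i,k}.
\]
The other coordinates of $G$ are zero. By Lemma~\ref{lm:poly}(c), $G$ is realizable, because
\[
\tau\lambda^Je^{4dM^2/n}\le m^{-1/4}n^{d+2}m^{1/9}\le1 .
\]
By \eqref{eq:noise}, $\|Z-G(t)\|\le\tau$ except with probability $O(e^{-c\sqrt m})=O(1/N)$. We may restrict attention to this event.

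For a cell $Q$ of height $k$ in grid $i$, let $v(Q)=\tau\sum_{j\ge k}\lambda^{j+1}\xi_{i,j}(Q)$. Call $Q$ a {\em match} if $|Z_i-v(Q)|\le C_0\tau\lambda^k$. The estimator outputs a point of a match of least height over both grids, or an arbitrary point if there is no match.

Fix $t$. Let $k_i$ be one plus the largest $k\le J$ such that $t$ is within $r_k$ of the boundary of its cell of height $k$ in grid $i$. Put $k_i=0$ if there is no such $k$. Then $\PP(k_i\ge k)\lesssim(k+1)2^{-k}$. Since the shifts are independent, $k^*=\min\{k_1,k_2\}$ satisfies
\begin{equation}\label{eq:kstar}
\E h_{k^*}\lesssim h_0\sum_k2^k(k+1)^24^{-k}\lesssim1/N .
\end{equation}

Condition on the shifts. If $k^*=J+1$, the error is trivially $O(h_{k^*})$. Otherwise, consider a grid $i$ with $k_i=k^*$. Smoothing changes the terms of $G_i(t)$ with $k\ge k^*$ by $O(\tau)$ in total, and the other terms sum to $O(\tau\lambda^{k^*})$. For a large constant $C_0$, the cell of $t$ at height $k^*$ is therefore a match.

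It remains to rule out distant matches of height $k\le k^*$. Let $Q$ be a cell of such a height, in either grid $i$. Suppose that its distance from $t$ lies in $[2c_0h_j,4c_0h_j)$, where $k^*\le j\le J$. The ancestor of $Q$ at height $j$ is farther than $r_j$ from $t$. By Lemma~\ref{lm:smooth}, the label of this ancestor has coefficient at least $\tau\lambda^{j+1}/2$ in $v(Q)-G_i(t)$. A match requires $|v(Q)-G_i(t)|\le(C_0+1)\tau\lambda^k$. Conditioning on all other labels shows that this has probability $O(\lambda^{k-j})$.

There are $O(2^{d(j-k)})$ such cells. Summing over $k\le k^*$, we find that a match at this distance has probability $O(4^{k^*-j})$. The conditional expected error is therefore
\[
\lesssim h_{k^*}+\sum_{j\ge k^*}h_j4^{k^*-j}\lesssim h_{k^*}.
\]
By \eqref{eq:kstar}, the risk averaged over shifts and labels is $O(1/N)$. Some fixed choice of them attains this bound.

\begin{thebibliography}{99}
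\bibitem{XR15} A.~Xu and M.~Raginsky, ``Converses for distributed estimation via strong data processing inequalities,'' in \emph{Proc. IEEE ISIT}, 2015, arXiv:1504.06028.
\bibitem{XR17} A.~Xu and M.~Raginsky, ``Information-theoretic lower bounds on Bayes risk in decentralized estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017, arXiv:1607.00550.
\bibitem{CW} T.~T. Cai and H.~Wei, ``Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms,'' arXiv:2001.08877, 2020.
\bibitem{KCV} S.~Kar, H.~Chen, and P.~K. Varshney, ``Optimal identical binary quantizer design for distributed estimation,'' arXiv:1205.6907, 2012.
\bibitem{Makur} A.~Makur, ``Coding theorems for noisy permutation channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{TP} J.~Tang and Y.~Polyanskiy, ``Capacity of noisy permutation channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
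\bibitem{KR} M.~Kleiner and B.~Rimoldi, ``A tight bound on the performance of a minimal-delay joint source-channel coding scheme,'' arXiv:1001.2488, 2010.
\bibitem{TKV} K.~Tian, W.~Kong, and G.~Valiant, ``Learning populations of parameters,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{VKVK} R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade, ``Maximum likelihood estimation for learning populations of parameters,'' in \emph{Proc. ICML}, 2019.
\bibitem{GL} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math.\ 1834. Springer, 2004.
\bibitem{Tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Der} M.~M. Derriennic, ``Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es,'' \emph{J. Approx. Theory}, vol.~31, 1981.
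\bibitem{BX} H.~Berens and Y.~Xu, ``On Bernstein--Durrmeyer polynomials with Jacobi weights,'' in \emph{Approximation Theory and Functional Analysis}. Academic Press, 1991.
\bibitem{VC} V.~A. Vaishampayan and S.~I.~R. Costa, ``Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{TK} M.~Taherzadeh and A.~K. Khandani, ``Single-sample robust joint source--channel coding: Achieving asymptotically optimum scaling of SDR versus SNR,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\end{thebibliography}
\end{document}
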